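# Stochastic Minty Variational Inequalities with Unknown Preconditioners and Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oikonomidis, Quan, Schuurmans and Patrinos recently proved an $O(K^{-1/2})$ bound on the squared residual for stochastic Minty variational inequalities. They assume finite variance and Lipschitz continuity of the normalized operator $F/(L_0+L_1\|F\|)$, and they leave heavy-tailed noise and coordinate-wise preconditioning open. We treat both with one method, which uses two samples per iteration. The noise needs only a moment of order $p\in(1,2]$. The operator needs only to be aligned with some Lipschitz vector field, which the method does not know. The rate is $O(K^{-(p-1)/p}\log K)$. The factor $\log K$ disappears under the earlier regularity assumption, and also for unconstrained problems with coordinate-wise, blockwise or spectral preconditioners. For unconstrained aligned problems we prove lower bounds that match up to constants when $p=2$, logarithms included, and up to logarithms when $p<2$.

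## 1 Introduction

Variational inequalities (VIs) describe constrained minimization, saddle point problems and equilibria of games in a single language. Their classical theory assumes a monotone Lipschitz operator $F$. For extragradient-type methods, monotonicity can be replaced by the *Minty condition*, which asks for a solution $x^\star$ such that
$$\langle F(x),x-x^\star\rangle\ge0\qquad\text{for all feasible }x. \tag{1}$$

Lipschitz continuity is harder to relax when only noisy values of $F$ are available. The strongest result we know under (1) is due to Oikonomidis et al. (2026), henceforth OQSP. They assume that $\mathcal K_0\circ F$ is $1$-Lipschitz, where
$$\mathcal K_0(y)=\frac{y}{L_0+L_1\|y\|}.$$
For noise of variance $\sigma^2$, their main result (Theorem 4.5) bounds a squared preconditioned residual by $O(K^{-1/2})$ after $K$ iterations.

This theorem has three limitations. First, the preconditioner must be radial, which excludes even some separable monotone operators in the plane (Example 3.4). Second, the variance must be finite. Third, the tuned bound carries a factor $(1+\delta)^5$, where $\delta=L_1\sigma/L_0$. The first two correspond to the open directions named in OQSP. Our contributions are as follows.

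- We introduce *aligned* operators (Definition 3.2). They include the operators of OQSP, those that become Lipschitz after coordinate-wise, blockwise or spectral normalization, and some discontinuous operators. One method, which is not told the preconditioner, attains the rate $O(K^{-(p-1)/p}\log K)$ for all of them under a $p$-th moment bound (Theorems 4.5 and 4.8).
- We bound the logarithmic factor independently of $K$ in the main examples (Corollary 4.6). In the setting of OQSP we obtain $O(K^{-(p-1)/p})$ for every $p\in(1,2]$, and $(1+\delta)^5$ improves to $\log(2+\delta)$. For coordinate-wise preconditioners on $\mathbb R^n$, the factor is $\log(2n(1+\delta))$.
- We determine the complexity of finding $\|F(x)\|\le\varepsilon$ for unconstrained aligned problems with finite variance. If $D$ bounds the initial distance to $x^\star$, it is
$$\Theta\Big(\kappa^2\log^2\kappa\,\big(1+\sigma^2/\varepsilon^2\big)\Big),\qquad \kappa=L_0D/\varepsilon+L_1D .$$
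The lower bound holds for all randomized algorithms (Theorem 4.9).

### 1.1 Notation

Norms are Euclidean. For a closed convex set $C$, $P_C$ is the projection and $N_C$ the normal cone. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$, and $a\lesssim_p b$ if the constant may depend on $p$. For a random vector $X$ and $r>0$, let $\|X\|_{L^r}=(\mathbb E\|X\|^r)^{1/r}$. Throughout, $p\in(1,2]$ and $q=p/(p-1)$.

## 2 Related work

**Generalized smoothness and preconditioning.** The $(L_0,L_1)$ condition of Zhang et al. (2020) was carried over to VIs by Vankov et al. (2024). Deterministic methods were studied further by Choudhury and Loizou (2025) and Greenberg and Loizou (2026). Rudomanov et al. (2026) obtain nearly tight, faster rates for monotone operators with an exact oracle. The stochastic results of Vankov et al. (2025) need quasi-sharpness. Preconditioned Lipschitz continuity for VIs comes from Quan et al. (2026), whose stochastic results, as reported in OQSP, need growing batches. We take the idea of normalizing with an independent sample from Vankov et al. (2025) and OQSP.

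**Stochastic VIs and heavy tails.** For Lipschitz operators, Minty-type problems have been solved without growing batches (Pethick et al., 2023) and without a uniform variance bound (Alacaoglu and Kim, 2026). Sadiev et al. (2023) handle $p$-th moment noise by clipping, under conditions stronger than (1). Liu (2026) gives in-expectation bounds under such noise for minimization. Our use of running maxima to control martingales follows Ivgi et al. (2023).

**Memory and deviation maps.** Coupling the iterate to one filtered copy of itself is a known way to damp rotations (Gadjov and Pavel, 2021; Zheng et al., 2024). We use a chain of copies together with the reflected step of Malitsky and Tam (2020). Comparing iterates with their images under a map is the viewpoint of $\Phi$-regret. Gradient descent controls this regret for proximal and related gradient-type maps (Cai et al., 2025; Soleymani et al., 2026), but the maps needed here have no such structure. Geometric families of time scales also appear in the swap regret algorithms of Dagan et al. (2024) and Peng and Rubinstein (2024).

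**Lower bounds.** We hide a chain of coordinates behind a Bernoulli oracle, as in Arjevani et al. (2023). The logarithm comes from the Hilbert transform, through a family of test functions that is classical in the study of conjugate functions (see Pichorides, 1972).

## 3 Problem statement and algorithm

### 3.1 Problem statement

Let $C\subseteq\mathbb R^n$ be closed and convex. We seek $x^\star\in C$ with
$$\langle F(x^\star),x-x^\star\rangle\ge0\qquad\forall x\in C, \tag{VIP}$$
where $F(x)=\mathbb E[G(x,\xi)]$ for a jointly measurable oracle $G$. Fix a solution $x^\star$ and constants $L_0>0$, $L_1\ge0$. Define
$$T=\mathcal K_0\circ F,\qquad R(x)=x-P_C(x-T(x)).$$
The residual $R$ vanishes exactly at the solutions. On $C$ it satisfies $\|R\|^2\le\langle T,R\rangle$, and hence $\|R\|\le\|T\|$. If $C=\mathbb R^n$, then $R=T$.

**Definition 3.1.** Let $\ell\ge1$. An *$\ell$-test field* is an $\ell$-Lipschitz map $V:C\to\mathbb R^n$ such that $V(x^\star)=0$ and $x-V(x)\in C$ for all $x\in C$.

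**Definition 3.2.** The operator $F$ is *aligned* with a test field $V$ if
$$\langle T(x),V(x)\rangle\ge\|R(x)\|^2\qquad\forall x\in C.$$
We let $\chi\ge1$ be any number with $\|V\|^2\le\chi\langle T,V\rangle$ on $C$. The choice $\chi=\infty$ is always allowed.

For $C=\mathbb R^n$, alignment reads
$$\langle F(x),V(x)\rangle\ge\frac{\|F(x)\|^2}{L_0+L_1\|F(x)\|}. \tag{2}$$
The field $V$ only has to exist and is never evaluated. Proofs for the following examples are in Appendix A.

**Example 3.3.** The operator $F$ is aligned in each of these cases.

(a) *Radial.* $T$ is $1$-Lipschitz, as in OQSP. Here $V=R$, $\ell=3$ and $\chi=1$.

(b) *Blockwise or coordinate-wise.* The space is an orthogonal sum of $B$ blocks, $C$ is a product over the blocks, and $x\mapsto(\mathcal K_0(F_b(x)))_{b\le B}$ is $1$-Lipschitz. Here $\ell=3$. If $C=\mathbb R^n$, then $\ell=1$ and $\chi=B$.

(c) *Spectral.* $C=\mathbb R^{n_1\times n_2}$, and applying $t\mapsto t/(L_0+L_1t)$ to the singular values of $F(x)$ gives a $1$-Lipschitz map in the Frobenius norm. Here $\ell=1$ and $\chi=\min\{n_1,n_2\}$.

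(d) *Rough rescaling.* $C=\mathbb R^n$ and $F=sV$, where $V$ is $1$-Lipschitz and $s$ is a measurable function with $0<s\le L_0+L_1\|F\|$. Here $\ell=1$.

**Example 3.4.** Let $F(x)=(f(x_1),f(x_2))$ with $f(t)=\operatorname{sign}(t)(e^{t^2}-1)$. This operator is monotone and satisfies (b) with $L_0=L_1=1$. It does not satisfy (a) for any $L_0,L_1$.

### 3.2 Algorithm

Let $\sigma$ be the noise level in Assumption 4.1 below, and set
$$L=L_0+L_1\sigma,\qquad \delta=\frac{L_1\sigma}{L_0},\qquad \rho=\frac\sigma L,\qquad \widehat T(x;\xi,\zeta)=\frac{G(x,\xi)}{L+L_1\|G(x,\zeta)\|}.$$
This is the estimator of OQSP with $L$ in place of $L_0$.

> **Algorithm 1** (Stochastic reflected method with a memory chain)
>
> **Input:** $x^0\in C$, an integer $m\ge1$, and deterministic $\alpha_k>0$ and $\beta_k\in(0,1/8]$ for $k\ge1$.
>
> Set $z^0=y_1^0=\dots=y_m^0=x^0$, $\alpha_0=\beta_0=0$ and $g^{-1}=0$. Write $y_0^k=z^k$ and $\beta_{k,i}=2^{1-i}\beta_k$.
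>
> **For** $k=0,1,\dots$
> 1. Draw fresh independent samples $\xi^k,\zeta^k$ and set $g^k=\widehat T(z^k;\xi^k,\zeta^k)$.
> 2. Set $f_i^k=\beta_{k,i}(y_{i-1}^k-y_i^k)$ for $1\le i\le m$, and $f_{m+1}^k=0$.
> 3. Set $z^{k+1}=P_C\big(z^k-f_1^k/m-\alpha_{k+1}g^k-\alpha_k(g^k-g^{k-1})\big)$.
> 4. Set $y_i^{k+1}=y_i^k+f_i^k-f_{i+1}^k$ for $1\le i\le m$.

Step 4 takes convex combinations, so every $y_i^k$ lies in $C$.

The usual extragradient argument needs the operator values at nearby points to be close, which may fail for aligned operators. The chain replaces this argument. Condition (1) bounds the total friction between neighbouring vectors $y_i$. Summation by parts then moves any Lipschitz test field along the chain, at a cost proportional to this friction. The last vector moves so slowly that its contribution can be absorbed.

## 4 Convergence analysis

The convergence rates are proved in Appendix B and the complexity bounds in Appendix C.

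**Assumption 4.1.** For all $x\in C$, $\ \mathbb E\|G(x,\xi)-F(x)\|^p\le\sigma^p$.

**Assumption 4.2.** The solution $x^\star$ satisfies (1) on $C$, and $\|x^0-x^\star\|\le D$ for some $D>0$.

The next lemma adapts Lemma 4.3 of OQSP to $p$-th moments.

**Lemma 4.3.** Under Assumption 4.1, for every $x\in C$ there is a scalar $c(x)$ such that
$$\mathbb E\,\widehat T(x;\xi,\zeta)=c(x)T(x),\qquad \frac1{1+2\delta}\le c(x)\le2,\qquad \|\widehat T(x;\xi,\zeta)-T(x)\|_{L^p}\le3\rho .$$

**Assumption 4.4.** Let $S_K=\sum_{k=1}^K\alpha_k$. For a sufficiently small absolute constant $\bar\alpha\in(0,1/8]$,
$$\beta_k=\alpha_k\le\bar\alpha/m,\qquad 2^m\ge\min\{16\chi(1+2\delta),\,2S_K\}.$$

We measure progress by
$$\mathcal R_K=\Big\|\frac1{S_K}\sum_{k=1}^K\alpha_k\|R(z^k)\|^2\Big\|_{L^{p/2}}.$$
For $p=2$ this is the expected average of the squared residuals. Let $J$ be an independent index with $\mathbb P(J=k)=\alpha_k/S_K$. Jensen's inequality gives $\|R(z^J)\|_{L^p}^2\le\mathcal R_K$.

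**Theorem 4.5.** Let Assumptions 4.1, 4.2 and 4.4 hold. Suppose that either

(i) $C$ is arbitrary, $T$ is $1$-Lipschitz on $C$, and $\chi=1$; or

(ii) $C=\mathbb R^n$, $F$ is aligned with a $1$-test field, and $(\alpha_k)_{k\ge1}$ is nonincreasing.

Then, with $Q_K=(\sum_{k=1}^K\alpha_k^p)^{2/p}$, Algorithm 1 satisfies
$$\mathcal R_K\lesssim(1+\delta)\,m\,\frac{D^2+\rho^2Q_K}{S_K}.$$

**Corollary 4.6.** In either case of Theorem 4.5, choose
$$m=\big\lceil\log_2\min\{16\chi(1+2\delta),2K\}\big\rceil,\qquad \alpha_k=\beta_k=\min\Big\{\frac{\bar\alpha}m,\frac D{\rho K^{1/p}}\Big\}.$$
Then
$$\mathcal R_K\lesssim\frac{m^2D^2}K+\frac{mD\sigma}{L_0K^{(p-1)/p}}. \tag{3}$$
In case (i), let $\bar G$ be the mean of $K$ fresh samples at $z^J$, and let $\hat z=P_C(z^J-\mathcal K_0(\bar G))$. Then, for any stepsizes,
$$\big\|\operatorname{dist}(0,(T+N_C)(\hat z))\big\|_{L^p}\le2\sqrt{\mathcal R_K}+\frac{6\sigma}{L_0K^{(p-1)/p}}. \tag{4}$$

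**Remark 4.7.** Case (i) with $p=2$ contains the setting of Theorem 4.5 of OQSP. With $D=\|x^0-x^\star\|$, the bound proved there is at least of order
$$\frac{(1+\delta)^6D^2+(1+\delta)^4\sigma^2Q_K/L_0^2}{S_K}.$$
Multiplying their schedule by $\bar\alpha/m$ and applying our theorem gives
$$\frac{(1+\delta)\log^2(2+\delta)\,D^2+(1+\delta)^{-1}\sigma^2Q_K/L_0^2}{S_K}.$$
After tuning, the coefficient of $D\sigma/(L_0\sqrt K)$ thus falls from $(1+\delta)^5$ to $\log(2+\delta)$. Minibatches of size about $\delta^2$ would also remove the powers of $\delta$ from this coefficient in their method. Our iterations need no batches.

Inequality (4) converts our residual to theirs with one final averaging step. This step is unnecessary when $C=\mathbb R^n$. Our absolute constants are larger than theirs and have not been optimized.

The next result covers every aligned operator on every constraint set, including Example 3.3(b) with box constraints.

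**Theorem 4.8.** Let Assumptions 4.1 and 4.2 hold, let $L_1>0$, and let $F$ be aligned with an $\ell$-test field. Take $\alpha_k=L_1DK^{-1/p}$, $\beta_k=1/8$ and $m=\lceil\log_2(2K)\rceil$. Then
$$\mathcal R_K\lesssim\ell D\Big(\frac1{L_1}+\frac\sigma{L_0}\Big)\frac{\log(2K)}{K^{(p-1)/p}}.$$

Finally we turn to optimality. Consider all unconstrained problems, in all dimensions, that satisfy Assumptions 4.1 and 4.2 and are aligned with a $1$-test field. An oracle call returns $G(z,\xi)$ at one chosen point $z$, with a fresh sample $\xi$. Let $\mathsf N(\varepsilon)$ be the least number of calls with which some randomized algorithm, on every such problem, returns $\hat x$ with $\mathbb P(\|F(\hat x)\|\le\varepsilon)\ge2/3$.

**Theorem 4.9.** If $\kappa=(L_0+L_1\varepsilon)D/\varepsilon$ exceeds an absolute constant, then
$$\kappa^2\log^2\kappa\,\Big(1+\Big(\frac\sigma\varepsilon\Big)^q\Big)+\Big(\frac{\kappa\sigma}\varepsilon\Big)^q\ \lesssim_p\ \mathsf N(\varepsilon)\ \lesssim_p\ \kappa^2\log^2\kappa+\Big(\frac{\sigma\kappa\log\kappa}\varepsilon\Big)^q .$$
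In particular, $\mathsf N(\varepsilon)=\Theta\big(\kappa^2\log^2\kappa\,(1+\sigma^2/\varepsilon^2)\big)$ for $p=2$. The upper bound is attained by Algorithm 1 with a fixed batch size that is bounded independently of $\varepsilon$.

## 5 Conclusion

Under the Minty condition, alignment with an unknown Lipschitz field and a $p$-th moment of the noise suffice for dimension-free rates. For unconstrained problems with finite variance, the resulting complexity is tight up to constants.

Two questions remain. For $p<2$, the bounds of Theorem 4.9 differ by a factor of at most $\log^q\kappa$. Also, our hard instances are discontinuous aligned operators, so they do not show that the factor $\log n$ is necessary for coordinate-wise preconditioners.

## A Aligned operators

*Proof of Example 3.3.* Part (a) is part (b) with one block, and $\chi=1$ follows from $\|R\|^2\le\langle T,R\rangle$.

For (b), let $\tilde T=(\mathcal K_0(F_b))_b$ and $V(x)=x-P_C(x-\tilde T(x))$. This field is $3$-Lipschitz. It vanishes at $x^\star$ because $-F_b(x^\star)\in N_{C_b}(x_b^\star)$ for each block. We have $\tilde T_b=t_bF_b$ and $T_b=tF_b$ with $t_b\ge t>0$. Monotonicity of $P_{C_b}$ therefore gives $\langle F_b,V_b-R_b\rangle\ge0$. Hence
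$$\langle T,V\rangle\ge\langle T,R\rangle\ge\|R\|^2.$$
If $C=\mathbb R^n$, then $V=\tilde T$ and $\|V_b\|\le\|T\|$, so $\|V\|^2\le B\|T\|^2\le B\langle T,V\rangle$.

For (c), let $V$ be the preconditioned map. It shares its singular vectors with $F$, and each singular value of $F$ is at most $\|F\|$. This gives (2). Each singular value of $V$ is at most $\|T\|$, which gives $\chi$.

For (d), $F(x^\star)=0$ forces $V(x^\star)=0$, and $\langle F,V\rangle=\|F\|^2/s$ gives (2). ∎

*Proof of Example 3.4.* The function $f$ is increasing. Moreover $f/(1+|f|)=\operatorname{sign}(t)(1-e^{-t^2})$ has derivative $2|t|e^{-t^2}<1$, so (b) holds.

If $L_1=0$, then $T=F/L_0$ is not Lipschitz. If $L_1>0$, then as $t\to\infty$,
$$L_1T(t,t)\to\frac{(1,1)}{\sqrt2},\qquad L_1T(t+1/t,\,t)\to\frac{(e^2,1)}{\sqrt{e^4+1}}.$$
So $T$ is not even uniformly continuous. ∎

## B Analysis of Algorithm 1

### B.1 Setup

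Translate so that $x^\star=0$, and write $\Delta v^k=v^{k+1}-v^k$ for any sequence. Define
$$s_i^k=y_{i-1}^k-y_i^k,\qquad \mu_i=1+\frac im,\qquad h_i^k=\mu_i\Delta y_i^k+\frac{f_{i+1}^k}m,\qquad d^k=\alpha_k(g^k-g^{k-1}),$$
where $\mu_i$ and $h_i^k$ are also defined for $i=0$. Note that $s_i^0=0$ and $d^0=0$. For $1\le i\le m$, Step 4 gives
$$h_{i-1}^k-h_i^k=\mu_{i-1}\Delta s_i^k,\qquad h_i^k=\mu_if_i^k-\mu_{i-1}f_{i+1}^k. \tag{5}$$

At a fixed time $k$, let $a_i=\sqrt{\beta_{k,i}}\,\|s_i^k\|$, $a_{m+1}=0$, $b_i=a_i+a_{i+1}$ and $w_k=\sum_ia_i^2$. For $1\le i\le m$,
$$\|\Delta y_i^k\|\le\sqrt{\beta_{k,i}}\,b_i,\qquad \|h_i^k\|\le2\sqrt{\beta_{k,i}}\,b_i,\qquad b_1^2\le2w_k,\qquad \sum_ib_i^2\le4w_k. \tag{6}$$

We track the quantities
$$H_k=\|z^k\|^2+\frac1m\sum_{i=1}^m\|y_i^k\|^2,\qquad Z_K=\sum_{k<K}\|\Delta z^k\|^2,\qquad W_K=\sum_{k<K}w_k,$$
$$E_K=H_K+Z_K+\frac{W_K}m,\qquad \Omega_K=\sum_{k=1}^K\|d^k\|^2 .$$
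Since $\beta_K\|s_1^K\|^2\le mH_K$, we have
$$\sum_{k=1}^K\beta_k\|s_1^k\|^2\le W_K+mH_K\le mE_K. \tag{7}$$

### B.2 Useful results

For real martingale differences $X_k$, the inequality of Burkholder et al. (1972) gives, uniformly in $p\in[1,2]$,
$$\mathbb E\max_{j\le K}\Big|\sum_{k\le j}X_k\Big|^p\lesssim\mathbb E\Big(\sum_{k\le K}X_k^2\Big)^{p/2}\le\sum_{k\le K}\mathbb E|X_k|^p. \tag{8}$$

For independent centered real variables, $\mathbb E|\sum X_k|^p\le2\sum\mathbb E|X_k|^p$ (von Bahr and Esseen, 1965). This extends to Euclidean vectors by taking inner products with a standard Gaussian vector and integrating. Hence the mean $\bar G$ of $b$ independent samples at $x$ satisfies
$$\|\bar G-F(x)\|_{L^p}\le2\sigma b^{-1/q}. \tag{9}$$

### B.3 Proof of Lemma 4.3

Suppress $x$, and put $a=L_0+L_1\|F\|$, $b=L+L_1\|G(\zeta)\|$ and $e=\|G(\zeta)-F\|$. Independence gives $\mathbb E\widehat T=cT$ with $c=\mathbb E[a/b]$.

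Since $a\le b+L_1e$ and $b\ge L$, we get $c\le1+L_1\sigma/L\le2$. Since $\mathbb Eb\le a+2L_1\sigma$, Jensen's inequality gives $c\ge1/(1+2\delta)$.

Finally, $|a-b|\le L_1(\sigma+e)$ and $L_1\|F\|\le a$. Therefore
$$\|\widehat T-T\|=\Big\|\frac{G(\xi)-F}b+\frac{(a-b)F}{ab}\Big\|\le\frac{\|G(\xi)-F\|+\sigma+e}L .$$
Taking $L^p$ norms finishes the proof. ∎

### B.4 Lyapunov estimates

Propositions B.1–B.3 hold for arbitrary vectors $g^k$.

Let $v^k\in C$ and $u^k=z^k-v^k$. The projection in Step 3 gives
$$\langle h_0^k+\alpha_{k+1}g^k+d^k,\,u^{k+1}\rangle\le0.$$
Substitute $\alpha_{k+1}g^k=\alpha_{k+1}g^{k+1}-d^{k+1}$ and sum over $k<K$. The terms containing $d$ add up to $\langle d^K,u^K\rangle-\sum_{k=1}^{K-1}\langle d^k,\Delta u^k\rangle$. By Cauchy–Schwarz,
$$\sum_{k=1}^K\alpha_k\langle g^k,u^k\rangle\le-\sum_{k<K}\langle h_0^k,u^{k+1}\rangle+\sqrt{\Omega_K}\Big(\|u^K\|^2+\sum_{k<K}\|\Delta u^k\|^2\Big)^{1/2}. \tag{10}$$

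**Proposition B.1.** For every $K\ge1$,
$$\frac{E_K}8+\sum_{k=1}^K\alpha_k\langle g^k,z^k\rangle\le D^2+2\Omega_K.$$

*Proof.* Expanding squares gives
$$2\langle h_0^k,z^{k+1}\rangle=\Delta\|z^k\|^2+\|\Delta z^k\|^2+\tfrac2m\langle f_1^k,z^k\rangle+\tfrac2m\langle f_1^k,\Delta z^k\rangle,$$
$$\sum_{i=1}^m\Delta\|y_i^k\|^2=2\langle f_1^k,z^k\rangle-2w_k+\sum_{i=1}^m\|\Delta y_i^k\|^2 .$$
By (6) and $\beta_k\le1/8$, the last sum is at most $w_k/2$. Since $\|f_1^k\|^2\le w_k/8$, Young's inequality gives
$$\tfrac2m\langle f_1^k,\Delta z^k\rangle\ge-\tfrac12\|\Delta z^k\|^2-\tfrac{w_k}{4m}.$$
Thus $2\langle h_0^k,z^{k+1}\rangle\ge\Delta H_k+\frac12\|\Delta z^k\|^2+w_k/m$. As $H_0\le2D^2$, summing yields
$$\sum_{k<K}\langle h_0^k,z^{k+1}\rangle\ge E_K/4-D^2.$$
Now apply (10) with $v^k=0$, and use $\sqrt{\Omega_KE_K}\le E_K/8+2\Omega_K$. ∎

From now on, $V$ is an $\ell$-test field. The map $\phi=\mathrm{Id}-V$ sends $C$ into $C$, is $2\ell$-Lipschitz, and fixes $0$. Set
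$$u^k=z^k-\phi(y_1^k)=s_1^k+V(y_1^k),\qquad \Pi_K=\sum_{k<K}\|f_m^k\|\,\|V(y_m^{k+1})\|.$$
By (6),
$$\|u^k\|^2\le8\ell^2mH_k,\qquad \|\Delta u^k\|^2\le2\|\Delta z^k\|^2+2\ell^2w_k. \tag{11}$$

**Proposition B.2.** For every $K\ge1$,
$$\sum_{k=1}^K\alpha_k\langle g^k,u^k\rangle\le18\ell mE_K+\ell\,\Omega_K+2\Pi_K.$$

*Proof.* By (11), the last term of (10) is at most $\ell\sqrt{8mE_K\Omega_K}\le\ell(2mE_K+\Omega_K)$. It remains to prove
$$-\sum_{k<K}\langle h_0^k,\,s_1^{k+1}+V(y_1^{k+1})\rangle\le16\ell mE_K+2\Pi_K. \tag{12}$$

First, $h_0^k=\Delta s_1^k+h_1^k$ by (5). Young's inequality and (6) give
$$-\langle h_0^k,s_1^{k+1}\rangle\le-\tfrac12\Delta\|s_1^k\|^2+\|h_1^k\|\|s_1^k\|+\tfrac12\|h_1^k\|^2\le-\tfrac12\Delta\|s_1^k\|^2+4w_k.$$
These terms sum to at most $4W_K$.

Next, write $V_i^k=V(y_i^k)$. Applying (5) for $i=1,\dots,m$, and using $h_m^k=2f_m^k$, we obtain
$$\begin{aligned}\langle h_0^k,V_1^{k+1}\rangle={}&\sum_{i=1}^m\mu_{i-1}\Delta\langle s_i^k,V_i^k\rangle-\sum_{i=1}^m\mu_{i-1}\langle s_i^k,\Delta V_i^k\rangle\\&+\sum_{i=1}^{m-1}\langle h_i^k,V_i^{k+1}-V_{i+1}^{k+1}\rangle+2\langle f_m^k,V_m^{k+1}\rangle .\end{aligned}$$
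We bound the four terms in absolute value.

- The first telescopes in $k$. Its total is at most $2\ell\sum_i(\|y_{i-1}^K\|+\|y_i^K\|)\|y_i^K\|\le4\ell mH_K$.
- The second is at most $2\ell\sum_ia_ib_i\le4\ell w_k$.
- For the third, (6) gives $\sqrt{\beta_{k,i}}\,\|s_{i+1}^{k+1}\|\le\sqrt2a_{i+1}+(b_i+b_{i+1})/8$. The term is therefore at most
$$2\ell\sum_{i<m}b_i\Big(\sqrt2a_{i+1}+\frac{b_i+b_{i+1}}8\Big)\le2\ell(2\sqrt2+1)w_k\le8\ell w_k.$$
- The fourth sums over $k$ to at most $2\Pi_K$.

The left side of (12) is thus at most $16\ell W_K+4\ell mH_K+2\Pi_K$, which proves (12). ∎

**Proposition B.3.** We always have
$$\Pi_K\le2\ell mE_K+\tfrac12\sum_{k=1}^K\beta_{k,m}\|V(z^k)\|^2.$$
If $\sum_{k<K}\beta_{k,m}\le1$, then $\Pi_K\le2\ell mE_K$.

*Proof.* The point $y_m^{k+1}$ lies between $y_m^k$ and $y_{m-1}^k$, so $\|y_m^{k+1}-z^k\|\le\sum_i\|s_i^k\|$. Also,
$$\sqrt{\beta_{k,m}}\sum_i\|s_i^k\|=\sum_i2^{-(m-i)/2}a_i\le\sqrt{2w_k}.$$
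Hence
$$\|f_m^k\|\|V(y_m^{k+1})\|\le a_m\sqrt{\beta_{k,m}}\,\|V(z^k)\|+\sqrt2\,\ell w_k\le\tfrac12\beta_{k,m}\|V(z^k)\|^2+2\ell w_k,$$
which gives the first claim.

Under the extra hypothesis, Cauchy–Schwarz gives $\sum_{k<K}\|f_m^k\|\le\sqrt{W_K}\le\sqrt{mE_K}$. Since $\Delta y_m^k=f_m^k$, we also have $\|y_m^{k+1}\|\le\|y_m^K\|+\sqrt{W_K}\le2\sqrt{mE_K}$. Multiplying these bounds and using $\|V(y)\|\le\ell\|y\|$ proves the second claim. ∎

We now bring in the oracle. Let $\mathcal F_k$ be generated by the samples up to iteration $k$. Then $z^k$, $u^k$ and $E_k$ are $\mathcal F_{k-1}$-measurable. Put
$$\bar g^k=c(z^k)T(z^k),\qquad \nu^k=g^k-\bar g^k,\qquad \bar E_k=\max_{1\le j\le k}E_j.$$
Lemma 4.3 gives
$$\|\bar g^k-T(z^k)\|\le3\rho,\qquad \mathbb E[\nu^k\mid\mathcal F_{k-1}]=0,\qquad \|\nu^k\|_{L^p}\le6\rho. \tag{13}$$

**Proposition B.4.** Under Assumptions 4.1 and 4.2, there is a random variable $Y\ge D^2+\rho^2Q_K$ with $\|Y\|_{L^{p/2}}\lesssim D^2+\rho^2Q_K$ such that
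$$\bar E_K\lesssim Y+\Omega_K,\qquad \sum_{k=1}^K\alpha_k\langle\bar g^k,u^k\rangle-2\Pi_K\lesssim\ell m(Y+\Omega_K), \tag{14}$$
$$\Omega_K\le2Y+2\sum_{k=1}^K\alpha_k^2\|\bar g^k-\bar g^{k-1}\|^2. \tag{15}$$

*Proof.* With the convention $0/0=0$, define
$$M_1=\max_{j\le K}\Big|\sum_{k=1}^j\frac{\alpha_k\langle\nu^k,z^k\rangle}{\sqrt{\bar E_k}}\Big|,\qquad M_2=\max_{j\le K}\Big|\sum_{k=1}^j\frac{\alpha_k\langle\nu^k,u^k\rangle}{\ell\sqrt{8m\bar E_k}}\Big|.$$
By (11), both sums are martingales with increments bounded by $\alpha_k\|\nu^k\|$. Set
$$Y=D^2+\rho^2Q_K+M_1^2+M_2^2+\sum_{k=1}^K\alpha_k^2\|\nu^k-\nu^{k-1}\|^2.$$
The moment bound follows from (8), (13) and subadditivity of $t\mapsto t^{p/2}$. Inequality (15) is immediate.

Since $\bar E_k$ is nondecreasing, Abel summation gives, for $j\le K$,
$$\Big|\sum_{k=1}^j\alpha_k\langle\nu^k,z^k\rangle\Big|\le2\sqrt{\bar E_K}\,M_1\le\frac{\bar E_K}{16}+16M_1^2.$$
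Condition (1) gives $\langle\bar g^k,z^k\rangle\ge0$. Apply Proposition B.1 at every horizon $j\le K$ and take the maximum. This yields
$$\bar E_K\le16D^2+32\Omega_K+256M_1^2.$$
In the same way,
$$\Big|\sum_{k=1}^K\alpha_k\langle\nu^k,u^k\rangle\Big|\le2\ell\sqrt{8m\bar E_K}\,M_2\le\ell(m\bar E_K+8M_2^2).$$
Combining this with Proposition B.2 completes (14). ∎

### B.5 Proof of Theorem 4.5

In case (i), take $V=R$, $\ell=3$ and $A=\|R\|^2$. In case (ii), take the given field $V$, $\ell=1$ and $A=\langle T,V\rangle$. In both cases $\|R\|^2\le A$, and $\|V\|^2\le\chi A$ when $\chi$ is finite.

*Step 1: a two-point inequality.* We claim that, for $z,y\in C$,
$$\langle T(z),z-\phi(y)\rangle\ge\tfrac14A(z)-4\|z-y\|^2. \tag{16}$$
Write $u=z-\phi(y)$ and $r=\|z-y\|$.

In case (i), $\phi(y)=P_C(y-T(y))$. The projection inequality gives $\langle T(y),u\rangle\ge\langle y-\phi(y),u\rangle\ge\|u\|^2-r\|u\|$. Since $T$ is $1$-Lipschitz,
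$$\langle T(z),u\rangle\ge\|u\|^2-2r\|u\|\ge\tfrac12\|u\|^2-2r^2.$$
Here $\phi$ is $2$-Lipschitz, so $A(z)\le2\|u\|^2+8r^2$, and (16) follows.

In case (ii), $\|u-V(z)\|\le2r$ and $\|T\|^2\le A$. Hence $\langle T(z),u\rangle\ge A(z)-2r\|T(z)\|\ge\frac12A(z)-2r^2$.

*Step 2: summing.* Let $\Gamma=\sum_{k=1}^K\alpha_kc(z^k)A(z^k)$. By (16), $c\le2$, $\alpha_k=\beta_k$ and (7),
$$\Gamma/4\le\sum_{k=1}^K\alpha_k\langle\bar g^k,u^k\rangle+8mE_K.$$
If $2^m\ge2S_K$, the second part of Proposition B.3 applies. Otherwise $2^m\ge16\chi(1+2\delta)$, and then $\beta_{k,m}\|V(z^k)\|^2\le\alpha_kc(z^k)A(z^k)/8$. In both situations $2\Pi_K\le4\ell mE_K+\Gamma/8$. With (14), this gives
$$\Gamma\lesssim m(Y+\Omega_K). \tag{17}$$
None of the constants so far depends on $\bar\alpha$.

*Step 3: absorbing $\Omega_K$.* In case (i), (13) gives $\|\bar g^k-\bar g^{k-1}\|\le\|z^k-z^{k-1}\|+6\rho$. Since $\sum\alpha_k^2\le Q_K$, (15) and (14) yield
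$$\Omega_K\lesssim Y+\bar\alpha^2Z_K\lesssim Y+\bar\alpha^2\Omega_K.$$
Thus $\Omega_K\lesssim Y$ for small $\bar\alpha$.

In case (ii), we have $\|\bar g^k\|^2\le2c(z^k)A(z^k)$ and $\|\bar g^0\|\le2\|V(x^0)\|\le2D$. As the stepsizes are nonincreasing, (15) gives
$$\Omega_K\le2Y+16\alpha_1\Gamma+16\alpha_1^2D^2.$$
Since $m\alpha_1\le\bar\alpha$, (17) becomes $\Gamma\lesssim mY+\bar\alpha\Gamma$.

All these quantities are finite on every sample path. So in both cases $\Gamma\lesssim mY$ for small $\bar\alpha$. Finally, $\sum_k\alpha_k\|R(z^k)\|^2\le(1+2\delta)\Gamma$, and the moment bound on $Y$ proves the theorem. ∎

### B.6 Proof of Corollary 4.6

Assumption 4.4 holds because $S_K\le K$. We have $\rho^2Q_K\le D^2$ and $(1+\delta)\rho=\sigma/L_0$. Theorem 4.5 therefore gives
$$\mathcal R_K\lesssim\frac{(1+\delta)m^2D^2}K+\frac{mD\sigma}{L_0K^{1/q}}.$$
This is (3) if $\delta\le1$.

If $\delta>1$, put $a=mD/K^{1/q}$. The first term is at most $2\delta a^2$, and the second equals $\delta a/L_1$. When $aL_1\le1$, the first is at most twice the second. When $aL_1>1$, the second exceeds $1/L_1^2$, which bounds $\|R\|^2$ everywhere. So (3) holds in all cases.

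For (4), write $z=z^J$ and $t=\mathcal K_0(\bar G)$. Then $z-t-\hat z\in N_C(\hat z)$ and $\|z-\hat z\|\le\|R(z)\|+\|t-T(z)\|$. Hence
$$\operatorname{dist}(0,(T+N_C)(\hat z))\le2\|z-\hat z\|+\|t-T(z)\|\le2\|R(z)\|+3\|t-T(z)\|.$$
The map $\mathcal K_0$ is $(1/L_0)$-Lipschitz (OQSP, Lemma A.2), so (9) finishes the proof. ∎

### B.7 Proof of Theorem 4.8

Write $\alpha$ for the common stepsize. We have $\|\bar g^k\|\le2/L_1$ and $\rho\le1/L_1$. Consequently $\alpha^2\sum_{k=0}^K\|\bar g^k\|^2\lesssim D^2$ and $\rho^2Q_K\le D^2$. By (15), $\Omega_K\lesssim Y$.

The second part of Proposition B.3 applies, so (14) gives $\sum_k\alpha\langle\bar g^k,u^k\rangle\lesssim\ell mY$. Since $\|V(z^k)-u^k\|\le2\ell\|s_1^k\|$, (7) gives
$$\sum_{k=1}^K\alpha\langle\bar g^k,V(z^k)-u^k\rangle\le\ell\sum_{k=1}^K\Big(8\alpha^2\|\bar g^k\|^2+\tfrac18\|s_1^k\|^2\Big)\lesssim\ell mY.$$
By alignment, $\langle\bar g^k,V(z^k)\rangle\ge\|R(z^k)\|^2/(1+2\delta)$. Thus $\mathcal R_K\lesssim(1+\delta)\ell mD^2/(\alpha K)$, which is the claim. ∎

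## C Proof of Theorem 4.9

### C.1 Upper bound

Condition (2) is preserved when $L_0$ increases. In this subsection, replace $L_0$ by $L_0+L_1\varepsilon=\kappa\varepsilon/D$. Then $\delta\le\sigma/\varepsilon$, and $\|F(x)\|>\varepsilon$ implies $\|T(x)\|>D/(2\kappa)$.

Suppose first that $\delta\le1$. For a large absolute constant $a$, let $m$ be the least positive integer with $2^m\ge2am\kappa^2$. Then $m\lesssim\log\kappa$. Set
$$S=am\kappa^2,\qquad K=\big\lceil\max\{mS/\bar\alpha,\ (\rho S/D)^q\}\big\rceil,\qquad \alpha_k=\beta_k=S/K.$$
Assumption 4.4 holds and $\rho^2Q_K\le D^2$. Theorem 4.5(ii) gives $\mathcal R_K\le D^2/(36\kappa^2)$ once $a$ is large enough. By Markov's inequality, $\mathbb P(\|F(z^J)\|>\varepsilon)\le1/3$. Since $\rho S/D\le am\kappa\sigma/\varepsilon$, the $2K$ calls obey the stated bound.

If $\delta>1$, replace each call by the mean of $b=\lceil(2\delta)^q\rceil$ calls. By (9), the new noise level is $2\sigma b^{-1/q}$, so the previous case applies. The total number of calls is
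$$\lesssim_p\ bm^2\kappa^2+(m\kappa\sigma/\varepsilon)^q\ \lesssim_p\ (m\kappa\sigma/\varepsilon)^q,$$
because $b\lesssim_p(\sigma/\varepsilon)^q$ and $q\ge2$. Enlarging $L_0$ only decreased $\delta$, so $b$ is bounded independently of $\varepsilon$.

### C.2 A geometric lemma

**Lemma C.1.** Let $N\ge2$ and $\gamma=D/\sqrt{2N}$. There are an index set $\mathcal I=\{-M,\dots,2N\}$ and a skew-symmetric matrix $U$ on $\mathbb R^{\mathcal I}$, of operator norm at most $1$, with the following property.

Let $1\le k\le N$, and let $w\in\mathbb R^{\mathcal I}$ satisfy $\|w\|\le5D$ and $w_j=\gamma$ for all $j\ge k$. Then there is a unit vector $g=g(k,w)$, supported on $\{j\le k\}$ and Borel in $w$, such that
$$\langle g,w\rangle\ge\frac\gamma4,\qquad \langle g,(I-U)w\rangle\ge\frac\gamma4+\frac{\gamma\ln N}8. \tag{18}$$

*Proof.* Identify $\ell^2(\mathbb Z)$ with $L^2$ of the unit circle through $e_j\leftrightarrow\zeta^j$, where $\zeta=e^{i\omega}$ and $|\omega|<\pi$. Let $\mathsf H$ be multiplication by $i\operatorname{sign}\omega$. It is a skew-adjoint isometry that preserves real sequences.

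For $t\in[0,1]$, put $a=\pi^{-1}\arctan t\in[t/4,1/4]$ and
$$\psi(\zeta)=\Big(\frac{1+\zeta}{1-\zeta}\Big)^a=\exp\Big(2a\sum_{j\text{ odd}}\frac{\zeta^j}j\Big)=\sum_{j\ge0}\lambda_j(a)\zeta^j.$$
The coefficients are nonnegative and nondecreasing in $a$. Moreover $\lambda_0=1$, and $\lambda_j\ge2a/j$ for odd $j$. Hence $\sum_{j\le N}\lambda_j\ge1+a\ln N$.

Since $a<1/2$, the function $\psi$ lies in the Hardy space $H^2$. Its boundary values are $|\cot(\omega/2)|^ae^{ia\pi\operatorname{sign}(\omega)/2}$. By Parseval's identity,
$$\sum_j\lambda_j(a)^2\le\sum_j\lambda_j(1/4)^2=\frac1\pi\int_0^\pi\sqrt{\cot(\omega/2)}\,d\omega=\sqrt2 .$$

Let $g^\pm=\sum_{j\ge0}\lambda_j(a)e_{k\pm j}$. These vectors correspond to $\zeta^k\psi$ and $\zeta^k\bar\psi$. The identity $\psi=e^{ia\pi\operatorname{sign}\omega}\bar\psi$ says that $g^+=\cos(a\pi)(I+t\mathsf H)g^-$. Extending $w$ by zero, we get
$$\langle g^-,(I-t\mathsf H)w\rangle=\frac{\langle g^+,w\rangle}{\cos(a\pi)}\ge\gamma\Big(1+\frac{t\ln N}4\Big).$$

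Choose $M$ so that $\sum_{j>M}\lambda_j(1/4)^2\le(\gamma/(16D))^2$, and let $U$ be the compression of $\mathsf H$ to $\mathcal I$. Since $\|(I-t\mathsf H)w\|\le8D$, restricting $g^-$ to $\mathcal I$ changes the left side by at most $\gamma/2$. Half of this restriction is a vector $g$ in the unit ball, supported on $\{j\le k\}$, with
$$\langle g,(I-tU)w\rangle-\gamma\Big(\frac14+\frac{t\ln N}8\Big)\ge0.$$

This expression is affine in $g$ and in $t$. By the minimax theorem, a single such $g$ works for all $t\in[0,1]$. The values $t=0$ and $t=1$ give (18). Finally, take the minimum-norm solution of (18) with the required support and normalize it. This preserves (18), and the choice is semialgebraic in $w$, hence Borel. ∎

### C.3 Lower bounds

We take $x^0=0$. Both constructions use the following fact. Let $\|v\|\le r$ and $\tau=\min\{1,(2r/\sigma)^q\}$, and let $\xi$ be Bernoulli with mean $\tau$. Then $\xi v/\tau$ is an unbiased estimate of $v$, and
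$$\mathbb E\|\xi v/\tau-v\|^p\le\sigma^p. \tag{19}$$
Indeed, the left side is zero if $\tau=1$ and is at most $2r^p\tau^{1-p}$ otherwise.

**First construction.** Let $N=\lfloor(\kappa\ln\kappa/32)^2\rfloor$. For large $\kappa$ we have $N\ge\kappa$, and so
$$\frac{\ln N}{16\sqrt N}\ge\frac2\kappa. \tag{20}$$

Embed the space of Lemma C.1 in $\mathbb R^n$ as follows. The vectors $e_j$ with $j\le0$ are fixed coordinate vectors. For $1\le j\le2N$, choose $e_j$ independently and uniformly among the coordinate vectors of its own block of size $n_0$. Extend $U$ by zero on the orthogonal complement. Write $z_j=\langle z,e_j\rangle$ and set
$$x^\star=-\gamma\sum_{j=1}^{2N}e_j,\qquad V(z)=\frac{(I-U)(z-x^\star)}{\sqrt2},\qquad \theta=\frac\gamma{8\sqrt{2N}}.$$
Then $\|x^\star\|=D$. Since $U$ is skew-symmetric with norm at most $1$, $V$ is a $1$-test field.

With $\max\emptyset=0$, define
$$k(z)=1+\max\{j\ge1:|z_j|>\theta\},\qquad w(z)=\sum_{j<k(z)}z_je_j-x^\star,$$
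$$F(z)=\begin{cases}2\varepsilon\,z/\|z\|,&\|z\|>4D,\\ 2\varepsilon\,g(k(z),w(z)),&\|z\|\le4D\text{ and }k(z)\le N,\\ 0,&\text{otherwise.}\end{cases}$$

*The instance is admissible.* We have $F(x^\star)=0$. Wherever $F=2\varepsilon g$ with $\|g\|=1$, conditions (1) and (2) follow from
$$\langle g,z-x^\star\rangle\ge0,\qquad \langle g,V(z)\rangle\ge2D/\kappa.$$
In the first case of the definition, these two quantities are at least $3D$ and $D$, because $\langle z,Uz\rangle=0$.

In the second case, the projection of $z-x^\star$ onto the embedded space is within $\theta\sqrt{2N}=\gamma/8$ of $w(z)$. So (18) gives the first inequality, and together with (20) it gives
$$\langle g,V(z)\rangle\ge\frac{\gamma\ln N}{8\sqrt2}=\frac{D\ln N}{16\sqrt N}\ge\frac{2D}\kappa.$$
We use the oracle $G(z,\xi)=\xi F(z)/\tau$ from (19), with $r=2\varepsilon$.

*The instance is hard.* Consider an algorithm that makes $K\le N/(4\tau)$ calls, and regard its output as query $K+1$. Condition on its random seed and on the Bernoulli variables. Let $N_t$ be the number of successes in the first $t$ calls.

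Define an auxiliary run as follows. If query $t$ has norm at most $4D$, answer it as though its coordinates along $e_j$, $j>N_{t-1}$, were zero. A failure returns zero, and a success involves at most one new vector $e_j$. By induction, query $t$ of this run depends only on $(e_j)_{j\le N_{t-1}}$.

A query of norm at most $4D$ has at most $16D^2/\theta^2$ coordinates exceeding $\theta$ in absolute value. So the probability that some such query $t$ has $|z_j|>\theta$ for some $j>N_{t-1}$ is at most
$$\frac{16(K+1)D^2}{\theta^2n_0}.$$
This is at most $1/8$ for large $n_0$. Outside this event the true and auxiliary runs coincide, and the output satisfies $\|\hat x\|>4D$ or $k(\hat x)\le N_K+1$.

Markov's inequality gives $\mathbb P(N_K\ge N)\le1/4$. Hence $\|F(\hat x)\|=2\varepsilon$ with probability at least $5/8$, and the same holds for some fixed embedding. Therefore
$$\mathsf N(\varepsilon)>\frac N{4\tau}\gtrsim_p\kappa^2\log^2\kappa\,\big(1+(\sigma/\varepsilon)^q\big).$$

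**Second construction.** Let $x^\star$ be $D$ times a coordinate vector chosen uniformly among coordinates $3,\dots,n$, and let $V(z)=z-x^\star$. Let $B(z)$ be a Borel choice of a vector of norm $2\varepsilon$ that is supported on the first two coordinates and orthogonal to $z$. Then $B(z)\perp V(z)$. With $\mu=32\varepsilon/(\kappa D)$, define
$$F(z)=\begin{cases}B(z)+\mu V(z),&\|z-x^\star\|>D/2,\\0,&\text{otherwise.}\end{cases}$$

*The instance is admissible.* Outside the ball, $\langle F,V\rangle=\mu\|V\|^2$, so (1) holds. By orthogonality, the right side of (2) is at most
$$\frac{4\varepsilon^2}{L_0+L_1\varepsilon}+\frac{\mu^2\|V\|^2}{L_0+L_1\mu\|V\|}.$$
The first term equals $\mu D^2/8\le\mu\|V\|^2/2$. The second is also at most $\mu\|V\|^2/2$, because its denominator is at least $2\mu$. This is clear if $L_1D\ge4$. Otherwise $L_0\ge(\kappa-4)\varepsilon/D\ge2\mu$ for $\kappa\ge11$. So (2) holds.

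The oracle returns $0$ inside the ball and $B(z)+\mu z-\xi\mu x^\star/\tau$ outside it. Here $\tau$ comes from (19) with $r=\mu D$.

*The instance is hard.* If $K\le1/(4\tau)$, all Bernoulli variables vanish with probability at least $3/4$. The run that always receives $B(z)+\mu z$ is independent of $x^\star$. The $n-2$ candidate balls are disjoint, so its queries and output meet the correct ball with probability at most $(K+1)/(n-2)$. This is at most $1/8$ for large $n$.

Thus, with probability at least $5/8$, the true run coincides with this one and $\|F(\hat x)\|\ge2\varepsilon$. Therefore
$$\mathsf N(\varepsilon)>\frac1{4\tau}\gtrsim_p(\kappa\sigma/\varepsilon)^q.$$

Together, the two constructions give the lower bound of Theorem 4.9. ∎
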